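\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\,\,}

\begin{document}

\begin{center}\Large\bf Network synchronizability analysis: a sharp bound from the size and the extreme degrees
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} An explicit upper bound is proved for the Laplacian eigenratio of every connected non-complete network with $N$ nodes, minimum degree $\delta$ and maximum degree $\Delta$. Under a condition on these three numbers, it improves the bound $(\delta-1)/(\Delta+2)$ of Duan, Liu and Chen and removes their assumptions on cycles. When $\delta/N\to\alpha$ and $\Delta/N\to\beta$ with $0<\alpha<\beta<1$, this condition is asymptotically best possible. If moreover $1/\beta+1/(1-\alpha)>3$ and $N$ is large, the new bound is the exact maximum of the eigenratio if and only if $N-1$ divides $\delta\Delta$. The constant $3$ cannot be lowered. The bound is also sharp to second order whenever $\Delta<N/2$ and $\Delta-\delta$ is much larger than $\sqrt\Delta$.

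\section{Introduction}

Whether coupled oscillators can synchronize depends strongly on the graph that connects them. The master stability function reduces this dependence to the Laplacian spectrum \cite{pec98,bar02}, and unequal node degrees are known to be an obstacle \cite{nis03}. This paper asks how well a network can synchronize once its size and its two extreme degrees are fixed.

Let $N$ identical systems be coupled through a connected simple graph $G$ according to
$$\dot{\mathbf x}_i={\cal F}(\mathbf x_i)-\sigma\sum_{j=1}^N L_{ij}{\cal H}(\mathbf x_j),\qquad i=1,\dots,N,$$
where $\sigma>0$ and $L$ is the Laplacian of $G$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Synchronizability is measured by the eigenratio $r(G)=\lambda_2/\lambda_N$, with larger values being better \cite{bar02}. Write $\delta$ and $\Delta$ for the minimum and maximum degrees. Duan, Liu and Chen \cite[Theorem 1]{duan} proved that
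\begin{equation}\label{old}
r(G)\le\frac{\delta-1}{\Delta+2}
\end{equation}
if, both in $G$ and in its complement $G^c$, the nodes of maximum degree contain an induced even cycle. They obtained weaker bounds from odd cycles.

For arbitrary non-complete graphs, the standard estimate is $r(G)\le\delta/(\Delta+1)$, given by Goldberg \cite{gol06}. You and Liu \cite{you12} have a better bound for regular graphs. Lin, Wang and Cai \cite{lin23} obtained bounds using the sum of the squared degrees, and a bound for regular triangle-free graphs. Ma, Tang, Wang and Zheng \cite{ma26} proved an Alon--Boppana type bound for regular graphs of fixed degree as $N\to\infty$. These results do not determine
$$R(N,\delta,\Delta)=\max\{r(G): G\text{ has $N$ nodes and extreme degrees }\delta,\Delta\}$$
in general. Here an explicit bound $R\le\rho$ is proved for non-complete graphs (Theorem 1). For large dense graphs in an explicit range of densities, $R=\rho$ holds exactly when $N-1$ divides $\delta\Delta$, and this range is optimal up to its boundary (Theorem 2). Without divisibility, and also for sparse graphs, $R$ and $\rho$ agree to second order in the corresponding range if $\Delta-\delta$ is large enough (Theorem 3). Finally, for dense graphs, Theorem 4 finds the threshold up to which (\ref{old}) holds with no assumption on subgraphs.

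Section 2 collects the tools. Section 3 proves the bound and compares it with earlier ones. Section 4 treats its sharpness, and Section 5 lists what remains open.

A graph with $N$ nodes and extreme degrees $\delta,\Delta$ is said to have \emph{type} $(N,\delta,\Delta)$. Put $R=0$ if no connected graph has this type. Matrix norms are spectral norms, $\one$ and $J$ are the all-ones vector and matrix, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\section{Preliminaries}

Let $d_i$ be the degree of node $i$, let $c_{ij}$ be the number of common neighbors of $i$ and $j$, and let $P=I-J/N$.

\head{Lemma 1}\cite{fie73,mer94} A connected non-complete graph has $\lambda_2\le\delta$ and $\lambda_N\ge\Delta+1$. Every graph satisfies $\lambda_2(G^c)=N-\lambda_N(G)$.

\medskip
For real $x,y$, put
$$Q(x,y)=(L-xP)(yP-L)=(x+y)L-L^2-xyP.$$
The positivity of such a product is the usual device behind the Kantorovich inequality. The graphs for which it vanishes were studied by van Dam and Haemers \cite{dam98}.

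\head{Lemma 2} One has $Q(\lambda_2,\lambda_N)\succeq0$. The entries of $Q=Q(x,y)$ are
$$Q_{ii}=(d_i-x)(y-d_i)-d_i+\frac{xy}N$$
and, for $i\ne j$,
$$Q_{ij}=\begin{cases}xy/N-c_{ij},& i,j\text{ nonadjacent},\\ xy/N-c_{ij}+d_i+d_j-x-y,& i,j\text{ adjacent}.\end{cases}$$

\head{Proof} The matrix $Q$ annihilates $\one$ and multiplies each eigenvector $z\perp\one$ of eigenvalue $\lambda$ by $(\lambda-x)(y-\lambda)$. This proves the first claim. The entries follow from $(L^2)_{ii}=d_i^2+d_i$ and $(L^2)_{ij}=c_{ij}+(d_i+d_j)L_{ij}$. \hfill$\Box$

\medskip
Kyng, Luh and Song \cite[Theorem 1.4]{kls20} proved the following. If $\xi_k$ are independent real random variables with finite supports and $b_k$ are vectors, then there are values $\epsilon_k$ in the supports such that
$$\Big\|\sum_k(\epsilon_k-\mathbb E\xi_k)b_kb_k^T\Big\|\le4\Big\|\sum_k{\rm Var}(\xi_k)(b_kb_k^T)^2\Big\|^{1/2}.$$

\head{Lemma 3} Let $M$ be the Laplacian of a weighted graph with weights $w_{ij}\in[0,1]$. Some simple graph, whose edges all have positive weight, has a Laplacian $L_0$ with $\|L_0-M\|\le4\sqrt{2\|M\|}$.

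\head{Proof} Use Bernoulli variables with means $w_{ij}$ and the vectors $b=e_i-e_j$, for which $(bb^T)^2=2bb^T$. \hfill$\Box$

\head{Lemma 4} Fix $0<p<1$, and let $X,Y$ be sets of size $\Theta(N)$. Prescribe integer row sums $p|Y|+o(N)$ and column sums $p|X|+o(N)$, with uniform errors and equal totals. For large $N$, some $X\times Y$ matrix $A$ of zeros and ones has these sums and satisfies $\|A-pJ\|=o(N)$.

\head{Proof} Apply Lemma 3 with weight $p$ on all pairs between $X$ and $Y$. This gives a $0$--$1$ matrix $A_0$ with $\|A_0-pJ\|=O(\sqrt N)$, whose row and column sums are within $o(N)$ of the targets.

For $\tau\in[0,1]$, let $\xi_i,\zeta_j$ be the row and column deficits of $A_\tau=(1-\tau)A_0+\tau pJ$, and let $t$ be their common total. Adding $\xi_i/|Y|+\zeta_j/|X|-t/(|X||Y|)$ to each entry $(i,j)$ corrects all the sums. These corrections are bounded by some $\epsilon_N\to0$ independent of $\tau$. With $\tau=\epsilon_N/\min\{p,1-p\}$, the corrected matrix has entries in $[0,1]$ and differs from $A_0$ by $o(1)$ in each entry.

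By total unimodularity \cite[Chapter 19]{sch86}, the matrices with entries in $[0,1]$ and the prescribed sums form a polytope with integral vertices. The function $\sum|A_{ij}-(A_0)_{ij}|$ is affine on it, so it is $o(N^2)$ at some vertex $A$. Then $A-A_0$ has Frobenius norm $o(N)$. \hfill$\Box$

\section{Graphs having prescribed extreme degrees}

For a connected non-complete graph, put $D=\max\{\Delta,\delta+1\}$. Thus $D\le N-1$, and $D=\Delta$ unless the graph is regular. Define $s\ge0$ by
\begin{equation}\label{s}
s(s+D-\delta+1)=\frac{\delta(N-1-D)}{N-1},
\end{equation}
and set
$$\lambda_-=\delta-s,\qquad\lambda_+=D+1+s,\qquad\mu=\frac{\delta D}{N-1}.$$
By (\ref{s}) and Lemma 2,
\begin{equation}\label{vieta}
\lambda_-+\lambda_+=\delta+D+1,\quad\lambda_-\lambda_+=N\mu,\quad Q(\lambda_-,\lambda_+)_{ii}=(d_i-\delta)(D-d_i).
\end{equation}

\head{Theorem 1} Every connected non-complete graph $G$ of type $(N,\delta,\Delta)$ satisfies
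$$r(G)\le\rho:=\frac{\delta-s}{D+1+s}.$$
Equality holds if and only if $\lambda_2=\lambda_-$ and $\lambda_N=\lambda_+$. In that case $\mu$ is an integer.

\head{Proof} Put $t=\sqrt{\lambda_2\lambda_N(N-1)/N}$ and $t_0=\sqrt{\delta D}=\sqrt{\lambda_-\lambda_+(N-1)/N}$. The diagonal of $Q(\lambda_2,\lambda_N)$ is nonnegative, so
$$\frac{\lambda_2+\lambda_N}{t}\ge\phi_d(t):=\frac{d+1}t+\frac td\qquad\text{for }d=\delta,\Delta.$$
The function $\phi_d$ decreases strictly up to $\sqrt{d(d+1)}$ and increases strictly afterwards. Also $\phi_\delta(t_0)=\phi_\Delta(t_0)=(\delta+D+1)/t_0$ and $\delta(\delta+1)\le t_0^2\le\Delta(\Delta+1)$. Use $d=\delta$ if $t\ge t_0$, and $d=\Delta$ otherwise. This gives
$$\frac{\lambda_2+\lambda_N}{t}\ge\frac{\lambda_-+\lambda_+}{t_0},$$
with strict inequality unless $t=t_0$. Equivalently, $r^{1/2}+r^{-1/2}\ge\rho^{1/2}+\rho^{-1/2}$. Since $r,\rho\in(0,1]$, it follows that $r\le\rho$.

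If $r=\rho$, then $t=t_0$, so $(\lambda_2,\lambda_N)=(\lambda_-,\lambda_+)$. The converse is immediate. In this case, (\ref{vieta}) gives $Q_{uu}=0$ for a node $u$ of degree $\delta$. Since $Q\succeq0$, row $u$ vanishes. The node $u$ has a non-neighbor $j\ne u$, and Lemma 2 gives $\mu=c_{uj}$. \hfill$\Box$

\head{Corollary 1} A connected non-complete graph satisfies (\ref{old}) whenever
\begin{equation}\label{cond}
(N-1)(2\delta-D-2)\ge\delta D.
\end{equation}
If (\ref{cond}) is strict, then $\rho<(\delta-1)/(\Delta+2)$.

\head{Proof} By (\ref{s}), condition (\ref{cond}) is equivalent to $s\ge1$, and its strict form to $s>1$. \hfill$\Box$

\head{Remark 1} Inequality (\ref{old}) is the strongest of the four eigenratio bounds in \cite[Theorem 1]{duan}. So all four hold under (\ref{cond}) with no assumption on cycles, for instance if $D\le\frac32\delta-2$ and $D<N/2$. The gain is unbounded: if $D-\delta\le\sqrt\delta$ and $D<N/2$, then $s$ has order $\sqrt\delta$. When $s<1$, the bounds of \cite{duan} can be better for graphs that have the required cycles.

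\head{Remark 2} One has $\rho\le\delta/(\Delta+1)$, strictly unless $D=N-1$. Theorem 1 also implies the Kantorovich-type bounds obtained from a single node or from the trace. Indeed, summing the last identity of (\ref{vieta}) over any nonempty set $W$ of nodes and using the AM--GM inequality gives
$$\frac{(1+\rho)^2}{\rho}\ge\frac{4(N-1)}N\cdot\frac{|W|\sum_{i\in W}d_i(d_i+1)}{(\sum_{i\in W}d_i)^2}.$$
For regular graphs this is an equality, and Theorem 1 is the known bound of You and Liu \cite{you12} (see \cite[Remark 3.4]{lin23}). The improvement for irregular graphs comes from imposing the constraints at both extreme degrees together.

\head{Example 1} Let $G$ be connected and irregular with exactly two distinct nonzero eigenvalues, as in \cite{dam98}. Then $Q(\lambda_2,\lambda_N)=0$. Its diagonal gives $\lambda_2+\lambda_N=\delta+\Delta+1$ and $\lambda_2\lambda_N=N\mu$, so $r(G)=\rho$. The polarity graph of a projective plane of order $q$ is such a graph. It has type $(q^2+q+1,q,q+1)$ and $s=\sqrt q-1$.

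\section{Sharpness of the bound}

Each graph constructed below consists of a core on $n=N-2$ nodes and two further nonadjacent nodes $u,v$. Their neighborhoods $U,V$ lie in the core, with $|U|=\delta<|V|=\Delta<n$. In $\mathbb R^n$, put
$$f=\one_U-\frac\delta n\one,\qquad g=\one_V-\frac\Delta n\one.$$
Let $\Pi_f,\Pi_g,P_n$ be the orthogonal projections onto $\mathbb Rf$, $\mathbb Rg$ and $\one^\perp$. The core will be chosen so that $f$ is nearly a top eigenvector and $g$ is nearly a bottom eigenvector on $\one^\perp$.

\head{Lemma 5} Suppose $\delta\le\theta_1\le\gamma\le\theta_2\le\Delta$, with $\theta_2-\gamma\le\delta^2/(n-\delta)$ and $\gamma-\theta_1\le(n-\Delta)^2/\Delta$. Then
$$M=\gamma P_n+(\theta_2-\gamma)\Pi_f-(\gamma-\theta_1)\Pi_g$$
is a Laplacian with weights in $[0,1]$, and $\theta_1P_n\preceq M\preceq\theta_2P_n$.

\head{Proof} The last claim follows from $0\preceq\Pi_f,\Pi_g\preceq P_n$. Also $M\one=0$, and the weights $w_{ij}=-M_{ij}$ satisfy
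\begin{equation}\label{w}
nw_{ij}=\gamma-(\theta_2-\gamma)\varphi_{ij}+(\gamma-\theta_1)\psi_{ij}.
\end{equation}
Here $\varphi_{ij}$ equals $(n-\delta)/\delta$, $-1$ or $\delta/(n-\delta)$ according as two, one or none of $i,j$ lie in $U$, and $\psi_{ij}$ is defined in the same way from $V$ and $\Delta$. The hypotheses give $(\theta_2-\gamma)\varphi_{ij}\le\delta$ and $(\gamma-\theta_1)\psi_{ij}\le n-\Delta$. Since $\varphi_{ij},\psi_{ij}\ge-1$,
$$0\le\theta_1-\delta\le nw_{ij}\le\theta_2+n-\Delta\le n.\eqno\Box$$

Given $\delta\le\theta_1\le\theta_2\le\Delta$, a suitable $\gamma$ exists whenever $\theta_2-\theta_1\le F(n)$, where
\begin{equation}\label{F}
F(t)=\frac{\delta^2}{t-\delta}+\frac{(t-\Delta)^2}{\Delta}=\Delta-\delta+t\Big(\frac t\Delta+\frac t{t-\delta}-3\Big).
\end{equation}
The following identity converts eigenvalue estimates into estimates of the eigenratio:
\begin{equation}\label{ratio}
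\frac{\delta-a}{\Delta+b}=\frac\delta\Delta\Big(1-\frac{a/\delta+b/\Delta}{1+b/\Delta}\Big).
\end{equation}

\subsection{Graphs attaining the bound}

Consider a sequence of types with
\begin{equation}\label{dense}
N\to\infty,\qquad\delta/N\to\alpha,\qquad\Delta/N\to\beta,\qquad0<\alpha<\beta<1.
\end{equation}

\head{Theorem 2} Under (\ref{dense}), the following hold for all sufficiently large $N$.

(i) If $\frac1\beta+\frac1{1-\alpha}>3$, then $R(N,\delta,\Delta)=\rho$ if and only if $N-1$ divides $\delta\Delta$.

(ii) If $\frac1\beta+\frac1{1-\alpha}<3$, then $R(N,\delta,\Delta)\le\rho-c/N$ for some $c>0$ independent of $N$.

\head{Proof} (i) Divisibility is necessary by Theorem 1. Assume that $\mu$ is an integer.

\emph{The classes.} Take $|U\cap V|=\mu$. Split the core into $X_1=U\cap V$, $X_2=U\setminus V$, $X_3=V\setminus U$ and the remainder $X_4$. Their sizes are
$$n_1=\mu,\quad n_2=\delta-\mu,\quad n_3=\Delta-\mu,\quad n_4=N-2-\delta-\Delta+\mu.$$
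Divided by $N$, these tend to $\alpha\beta$, $\alpha(1-\beta)$, $(1-\alpha)\beta$ and $(1-\alpha)(1-\beta)$. The identity $\delta\Delta=(N-1)\mu$ gives
\begin{equation}\label{sizes}
n_2n_3=n_1(n_4+1).
\end{equation}
By the hypothesis of (i), one can fix $p$ with
$$\max\{\alpha,\,2-1/\beta\}<p<\min\{\beta,\,\alpha/(1-\alpha)\}.$$
For large $N$, Lemma 5 then applies with $\theta_1=\delta$, $\theta_2=\Delta$ and $\gamma=(\alpha+\beta-p)N$. By (\ref{w}), the weight between distinct classes $X_l,X_m$ is constant and tends to $p_{lm}\in(0,1)$, where $p_{14}=p_{23}=p$ and
$$p_{12}=1-\frac{p(1-\alpha)}\alpha,\quad p_{13}=1-\frac{p(1-\beta)}\beta,\quad p_{24}=\frac{(1-p)\beta}{1-\beta},\quad p_{34}=\frac{(1-p)\alpha}{1-\alpha}.$$

\emph{The edges.} Let $e=\lfloor pn_1n_4\rfloor$. Give each core node an integer $k_i$, with values differing by at most one within each class, so that the sum is $e$ on each of $X_1,X_4$ and $e+n_1$ on each of $X_2,X_3$. Prescribe the number of neighbors of $i$ in the other classes as follows:
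$$\begin{array}{c|cccc}
 &X_1&X_2&X_3&X_4\\\hline
i\in X_1& &n_2-1-k_i&n_3-1-k_i&k_i\\
i\in X_2&n_1-k_i& &k_i&n_3-k_i\\
i\in X_3&n_1-k_i&k_i& &n_2-k_i\\
i\in X_4&k_i&n_1-k_i&n_1-k_i&
\end{array}$$
For every pair of classes, the totals counted from the two sides agree. For the pairs $14,23,12,13$ they are $e$, $e+n_1$, $n_1n_2-n_1-e$ and $n_1n_3-n_1-e$. For $24$ and $34$ they are $n_2n_3-n_1-e=n_1n_4-e$, by (\ref{sizes}).

For $i\in X_l$ one has $k_i=pn_{5-l}+O(1)$, so the entry in row $l$ and column $m$ is $p_{lm}n_m+o(N)$. Lemma 4 therefore realizes all six bipartite graphs. Inside each class, round the weights of $M$ by Lemma 3. The resulting core has a Laplacian $L_0$ with $\|L_0-M\|=o(N)$. Since $M_{ii}=\gamma+O(1)$ and $\alpha<\alpha+\beta-p<\beta$, all core nodes have degrees strictly between $\delta$ and $\Delta$ in the full graph $G$. So $G$ has type $(N,\delta,\Delta)$.

\emph{The spectrum.} By the table, every other node not adjacent to $u$ has $\mu$ neighbors in $U$. Every neighbor of $u$ has $\Delta-\mu+1$ neighbors outside $U$, counting $u$ and possibly $v$. Likewise, every other node not adjacent to $v$ has $\mu$ neighbors in $V$, and every neighbor of $v$ has $\delta-\mu+1$ neighbors outside $V$. By Lemma 2 and (\ref{vieta}), rows $u$ and $v$ of $Q=Q(\lambda_-,\lambda_+)$ vanish.

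Let $z\perp\one$ be a unit eigenvector of $L$ with eigenvalue $\lambda\ne\lambda_\pm$. From $Qz=(\lambda-\lambda_-)(\lambda_+-\lambda)z$ one gets $z_u=z_v=0$. The eigenvalue equations at $u$ and $v$ then show that $z$ sums to zero on $U$ and on $V$. Thus the restriction of $z$ to the core is orthogonal to $\one,f,g$, and
$$\lambda=z^TLz=\gamma+o(N)\in(\lambda_-,\lambda_+).$$
Hence $G$ is connected and $r(G)\ge\rho$. Theorem 1 gives equality.

(ii) Suppose that, along a subsequence, there are graphs with $r(G)\ge\rho-o(1/N)$. By (\ref{s}), $s\to s^*=\alpha(1-\beta)/(\beta-\alpha)$, so $\rho=\delta/\Delta-O(1/N)$. The numbers $a=\delta-\lambda_2$ and $b=\lambda_N-\Delta$ are nonnegative by Lemma 1, and hence bounded. Pass to a subsequence on which $a\to a^*$ and $b\to b^*$.

Let $u,v$ be any nodes of degrees $\delta,\Delta$, and let $Q=Q(\lambda_2,\lambda_N)\succeq0$. Lemma 2 gives
$$Q_{uu}/N\to(\beta-\alpha)(a^*-s^*),\qquad Q_{vv}/N\to(\beta-\alpha)(b^*-1-s^*).$$
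Both limits are nonnegative, whereas (\ref{ratio}) gives $a^*/\alpha+b^*/\beta\le s^*/\alpha+(1+s^*)/\beta$. So both limits are zero.

It follows that $|Q_{uv}|\le\sqrt{Q_{uu}Q_{vv}}=o(N)$. By Lemma 2, $c_{uv}=\alpha\beta N+o(N)$, whether or not $u,v$ are adjacent. Thus $\alpha(1-\beta)N+o(N)$ other nodes are adjacent to $u$ but not to $v$, and $(1-\alpha)(1-\beta)N+o(N)$ are adjacent to neither. Since $\|Q\|\le N^2$,
$$\sum_j(Q_{uj}^2+Q_{vj}^2)\le\|Q\|(Q_{uu}+Q_{vv})=o(N^3).$$
So some node $j$ of the first kind has $Q_{uj},Q_{vj}=o(N)$. By Lemma 2,
$$d_j-c_{uj}=\beta(1-\alpha)N+o(N),\qquad c_{vj}=\alpha\beta N+o(N).$$
A neighbor of $j$ that is not adjacent to $u$ is adjacent either to $v$ or to neither of $u,v$. Therefore $\beta(1-\alpha)\le\alpha\beta+(1-\alpha)(1-\beta)$. Division by $\beta(1-\alpha)$ gives $\frac1\beta+\frac1{1-\alpha}\ge3$, a contradiction. \hfill$\Box$

\head{Example 2} The type $(10k-5,4k,5k-3)$ has $\mu=2k$ and $s=2$. By Theorem 2(i), for all large $k$,
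$$R(10k-5,4k,5k-3)=\frac{4k-2}{5k}=\frac{\delta-2}{\Delta+3}.$$
Types satisfying the divisibility condition exist for every pair $(\alpha,\beta)$: take $N=k^2+1$, $\delta=k\lfloor\alpha k\rfloor$ and $\Delta=k\lfloor\beta k\rfloor$.

\subsection{Graphs having well separated extreme degrees}

The next construction needs no divisibility and also covers sparse graphs.

\head{Lemma 6} For each $\eta\in(0,1)$ there are constants $c_0,K,C\ge1$ with the following property. Let $1\le\delta<\Delta\le(1-\eta)N$ and $E=c_0\sqrt\Delta$. Suppose
$$\delta+2E\le\theta_1\le\theta_2\le\Delta-2E,\qquad h:=\min\{\theta_2-\delta,\Delta-\theta_1\}\ge C\sqrt\Delta,$$
and $\theta_2-\theta_1\le F(N-2)$. Then some connected graph of type $(N,\delta,\Delta)$ has $\lambda_2\ge\delta-a$ and $\lambda_N\le\Delta+b$, where
$$a=\frac{\delta(N-\theta_2)}{N(\theta_2-\delta)}+\frac{K\delta\sqrt\Delta}{h^2},\qquad b=\frac{\Delta(N-\theta_1)}{N(\Delta-\theta_1)}+\frac{K\Delta\sqrt\Delta}{h^2}.$$

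\head{Proof} Set $c_0=9+1/\eta$ and $K=2c_0+18$. Since $h\le\Delta$, one has $N>\Delta\ge h\ge C^2$. Take $C\ge K$ so large that $1-\Delta/n\ge\eta/2$. Then $a\le2\delta/h<\delta$, $b\le2\Delta/h<\Delta$, and
$$\eta\delta/2\le\|f\|^2\le\delta(1-\delta/N),\qquad\eta\Delta/2\le\|g\|^2\le\Delta(1-\Delta/N).$$

\emph{The graph.} Let $|U\cap V|$ be an integer nearest to $\delta\Delta/n$, so that $|f^Tg|\le1/2$. Take $M$ from Lemma 5, round it to a core $L_0$ by Lemma 3, and attach $u,v$. The core block $B=L_0+{\rm diag}(\one_U+\one_V)$ of $L$ satisfies $\|B-M\|\le8\sqrt\Delta$. Since $\theta_1-1\le M_{ii}\le\theta_2$, all degrees $B_{ii}$ lie in $[\delta,\Delta]$. So the graph has the required type.

Let $T$ be the operator $P_nBP_n$ on $\one^\perp$. Note that
$$(M-\theta_2I)f=-(\gamma-\theta_1)\Pi_gf,\qquad(M-\theta_1I)g=(\theta_2-\gamma)\Pi_fg,$$
and $\Delta|f^Tg|/(\|f\|\|g\|)\le\sqrt\Delta/\eta$. Hence
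$$(\delta+E)I\preceq T\preceq(\Delta-E)I,\quad\|Tf-\theta_2f\|\le E\|f\|,\quad\|Tg-\theta_1g\|\le E\|g\|.$$

\emph{An inverse estimate.} Suppose $Z\succeq EI$ and $Zq=\ell q+q'$, with $\ell\ge h$ and $\|q'\|\le E\|q\|$. From $Z^{-1}q=(q-Z^{-1}q')/\ell$ one obtains, in turn,
\begin{equation}\label{inv}
\|Z^{-1}q\|\le\frac{2\|q\|}h,\qquad q^TZ^{-1}q\le\Big(\frac1\ell+\frac{2E}{h^2}\Big)\|q\|^2.
\end{equation}

\emph{The bound on $\lambda_2$.} Put $x=\delta-a$ and $Z=T-xI\succeq EI$. Both $L$ and $P$ annihilate $\one$, so it suffices to consider vectors $z=(z_u,z_v,w)$ whose core part $w$ is orthogonal to $\one$. For these,
$$z^T(L-xP)z=w^TZw-2(z_uf+z_vg)^Tw+az_u^2+(\Delta-x)z_v^2+\frac xN(z_u+z_v)^2.$$
Minimizing over $w$ leaves a quadratic form in $(z_u,z_v)$, with matrix $H$ say. Apply (\ref{inv}) with $q=f$ and $\ell=\theta_2-x\ge\theta_2-\delta$, and use $a/N\le2\delta/h^2$. This gives
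\begin{align*}
H_{11}&=a+x/N-f^TZ^{-1}f\ge(K-2c_0)\delta\sqrt\Delta/h^2-a/N\ge16\delta\sqrt\Delta/h^2,\\
H_{22}&=\Delta-x+x/N-g^TZ^{-1}g\ge h-\Delta/E\ge\sqrt\Delta,\\
|H_{12}|&=|x/N-g^TZ^{-1}f|\le3\sqrt{\delta\Delta}/h.
\end{align*}
Thus $H\succeq0$, and $\lambda_2\ge x>0$.

\emph{The bound on $\lambda_N$.} Put $y=\Delta+b$ and $Z=yI-T\succeq EI$. Minimize $z^T(yP-L)z$ over $w$ in the same way, and apply (\ref{inv}) with $q=g$ and $\ell=y-\theta_1\ge\Delta-\theta_1$. The resulting matrix has
\begin{align*}
H_{11}&=y-\delta-y/N-f^TZ^{-1}f\ge h-2-\delta/E\ge\sqrt\Delta,\\
H_{22}&=b-y/N-g^TZ^{-1}g\ge(K-2c_0)\Delta^{3/2}/h^2-b/N\ge16\Delta^{3/2}/h^2,\\
|H_{12}|&=|y/N+f^TZ^{-1}g|\le4\Delta/h.
\end{align*}
Again $H\succeq0$, so $\lambda_N\le y$. \hfill$\Box$

\head{Theorem 3} There is an absolute constant $\epsilon_0>0$ with the following property. Let $1\le\delta<\Delta\le N-2$, and put $\Delta'=N-1-\delta$, the maximum degree of the complement. Suppose
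\begin{equation}\label{range}
\frac1\Delta+\frac1{\Delta'}\ge\frac3{N-1},\qquad\epsilon:=\frac{\sqrt{\min\{\Delta,\Delta'\}}}{\Delta-\delta}\le\epsilon_0.
\end{equation}
Then both $R(N,\delta,\Delta)$ and $\rho$ are of the form
$$\frac\delta\Delta\left(1-(1+O(\epsilon))\,\frac{2N-2-\delta-\Delta}{(N-1)(\Delta-\delta)}\right),$$
with absolute implied constants.

\head{Proof} Put $m=\min\{\Delta,\Delta'\}$, so that $m\le2(N-1)/3$ by (\ref{range}). Define
$$s_0=\frac{\delta(N-1-\Delta)}{(N-1)(\Delta-\delta)},\qquad\text{so that}\quad1+s_0=\frac{\Delta(N-1-\delta)}{(N-1)(\Delta-\delta)}.$$
The fraction multiplying $1+O(\epsilon)$ in the theorem is $\Lambda=s_0/\delta+(1+s_0)/\Delta$, and $\Lambda\le2/(\Delta-\delta)\le2\epsilon$. Since $s\le s_0\le m/(\Delta-\delta)=\epsilon^2(\Delta-\delta)$, equation (\ref{s}) gives $s=(1+O(\epsilon))s_0$. The formula for $\rho$ now follows from (\ref{ratio}). By Theorem 1 and (\ref{ratio}), it remains to find a graph with
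\begin{equation}\label{goal}
\lambda_2\ge\delta-a,\quad\lambda_N\le\Delta+b,\quad b\ge0,\quad a/\delta+b/\Delta\le(1+O(\epsilon))\Lambda.
\end{equation}

First let $m=\Delta$. By (\ref{F}) and (\ref{range}), $F(N-1)\ge\Delta-\delta$. If $2\Delta\le N-2$, then $F(N-2)\ge\Delta$. Otherwise $F(N-1)-F(N-2)\le2(N-1-\Delta)/\Delta\le2$. In both cases $F(N-2)\ge\Delta-\delta-2$. So, for small $\epsilon_0$, Lemma 6 applies with $\eta=1/3$, $\theta_1=\delta+2E$ and $\theta_2=\Delta-2E$. Here $h=(1-2c_0\epsilon)(\Delta-\delta)$, $E/N=O(\epsilon)$ and $N-\Delta\ge N/3$. Hence
$$a=(1+O(\epsilon))s_0,\qquad b=(1+O(\epsilon))(1+s_0),$$
which proves (\ref{goal}).

Now let $m=\Delta'$. The type $(N,N-1-\Delta,\Delta')$ satisfies (\ref{range}) with the same $m,\epsilon,s_0$. Construct a graph of that type as above and take its complement. By Lemma 1, the eigenvalue bounds in (\ref{goal}) hold with $a=s_0+O(\epsilon)(1+s_0)$ and $b=1+(1+O(\epsilon))s_0$. Since $\delta=N-1-m\ge\Delta/3$, the last inequality of (\ref{goal}) holds too. \hfill$\Box$

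\head{Remark 3} The first condition in (\ref{range}) is automatic if $\Delta\le(N-1)/2$ or $\delta\ge(N-1)/2$. In particular, $N$ may be arbitrarily large compared with the degrees.

\subsection{The range in which cycles are not needed}

\head{Theorem 4} Under (\ref{dense}), the following hold for all sufficiently large $N$.

(i) If $\beta<2\alpha/(1+\alpha)$, every connected graph of type $(N,\delta,\Delta)$ satisfies (\ref{old}) strictly.

(ii) If $\beta>2\alpha/(1+\alpha)$, some connected graph of this type, with connected complement, violates (\ref{old}).

\head{Proof} (i) The hypothesis reads $2\alpha-\beta>\alpha\beta$, so (\ref{cond}) is strict for large $N$.

(ii) Both $\alpha_0=\beta/(2-\beta)$ and $\beta_0=2\alpha/(1+\alpha)$ lie in $(\alpha,\beta)$. Let $\Phi=\lim F(N-2)/N$, which is positive. There are $\alpha',\beta'$ with
$$\alpha<\alpha'<\alpha_0,\qquad\beta_0<\beta'<\beta,\qquad0<\beta'-\alpha'<\Phi.$$
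Indeed, if $\beta_0\le\alpha_0$, take $\alpha'$ and $\beta'$ close to $\alpha_0$, on its two sides. If $\beta_0>\alpha_0$, then $4/\beta>3+1/\alpha$, and the Cauchy--Schwarz inequality gives
$$\frac4\beta+\frac4{1-\alpha}>3+\frac1\alpha+\frac4{1-\alpha}\ge12.$$
So $\Phi>\beta-\alpha$ by (\ref{F}), and any $\alpha',\beta'$ in the two intervals will do.

Apply Lemma 6 with $\eta=(1-\beta)/2$, $\theta_1=\alpha'N$ and $\theta_2=\beta'N$. Then $h=\Theta(N)$, and
$$a\to\frac{\alpha(1-\beta')}{\beta'-\alpha}<1,\qquad b\to\frac{\beta(1-\alpha')}{\beta-\alpha'}<2,$$
because $\beta'>\beta_0$ and $\alpha'<\alpha_0$. For large $N$, the graph thus has $\lambda_2>\delta-1$ and $\lambda_N<\Delta+2<N$. It violates (\ref{old}), and its complement is connected by Lemma 1. \hfill$\Box$

\section{Conclusion}

The size and the extreme degrees of a connected non-complete network bound its eigenratio by $(\delta-s)/(D+1+s)$. Under (\ref{cond}), this replaces the cycle assumptions of \cite{duan}, and Theorem 4 shows that (\ref{cond}) is asymptotically the right condition in the regime (\ref{dense}). The bound is the exact optimum for the divisible types of Theorem 2(i), and it is optimal to second order under (\ref{range}).

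Two cases are not settled here. When $1/\beta+1/(1-\alpha)<3$, the second-order term of $R$ differs from that of $\rho$, and its value is not determined. When $\Delta-\delta=O(\sqrt\Delta)$, the bound is attained for some types, as in Example 1, but not for all: for regular graphs of fixed degree and $N\to\infty$, the bound of \cite{ma26} is stronger.

\end{document}
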